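# Saddle avoidance with a single coin in topic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OPE algorithm of Than and Doan (2015) infers the topic mixture of a document by Frank–Wolfe steps. It splits the log-posterior as $f=g_1+g_2$ and tosses one fair coin per iteration to reweight the two parts. We ask whether this coin keeps the algorithm away from saddle points, and find that the answer depends on the split. We give an explicit inequality under which OPE almost surely avoids a nondegenerate saddle. It applies in every dimension, although the noise has rank one and may have no component in any unstable direction. Consequently, splitting along one fixed linear function makes OPE converge almost surely to a strict local maximum, for almost every topic matrix. The original split into likelihood and prior lacks this property. It generically avoids saddles with at most three active topics, but on an open set of topic matrices it converges with probability at least $1/5$ to a saddle with four.

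## 1 Introduction

Latent Dirichlet allocation (LDA) (Blei et al., 2003) describes a document by a mixture of topics. Under a sparse Dirichlet prior, the log-posterior of that mixture is not concave and is NP-hard to maximize (Sontag and Roy, 2011). A realistic goal is a local maximum.

Than and Doan (2015) proposed *Online Maximum a Posteriori Estimation* (OPE) for this problem. At each iteration a coin selects the log-likelihood or the log-prior. The algorithm then makes a Frank–Wolfe step on the average of all selections so far. Their convergence statement does not separate local maxima from other stationary points. They also remark that any other decomposition of the objective could be used. This leaves a natural question: *does the coin exclude saddle points, and does the decomposition matter?*

The usual arguments do not answer it. The first step overwrites the initial point, so random initialization has little effect. The coin perturbs the gradient along a single direction. Moreover, the $t$-th toss changes the gradient by $O(1/t)$, which is also the effect of one discontinuous Frank–Wolfe step.

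Our first contribution is a criterion that compares these two effects. If one toss changes every difference of active partial derivatives by more than one step can, then the saddle is almost surely avoided (Theorem 7). The criterion contains no factor depending on the dimension or the condition number. An explicit split satisfies it at all saddles at once. The resulting algorithm, *Tilted OPE*, converges almost surely to a strict local maximum whenever all stationary points are nondegenerate (Corollary 8).

Our second contribution concerns the original split. We show that four is the smallest number of active topics at which it can fail on an open set of models (Theorems 9 and 11). Along the way we find the exact almost sure rate of OPE, which is typically $\sqrt{\log\log t/t}$ (Corollary 4).

**Organization.** Section 2 reviews earlier work. Section 3 proves the avoidance criterion and derives Tilted OPE. Section 4 studies the likelihood–prior split, and Section 5 concludes.

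**Notation.** $\Delta_K$ is the unit simplex, with vertices $e_k$. We write $H[u,u']$ for a bilinear form evaluated at two vectors. The letters $c,C$ denote positive constants that may change from line to line. A document is a count vector $d$ on $V$ words, of length $n_d$. A topic matrix $\beta$ is a positive $K\times V$ matrix whose rows sum to one.

## 2 Related work

OPE descends from the online Frank–Wolfe method of Hazan and Kale (2012). Than and Ho (2013, Section 5.2) attribute the success of a precursor partly to its randomness carrying it out of local optima. Bui et al. (2020) study a version with a biased coin. For nonconvex Frank–Wolfe, the standard guarantee is first-order stationarity (Lacoste-Julien, 2016). Mokhtari et al. (2018) reach second-order points by adding Hessian-based quadratic programs. We know of no earlier almost sure avoidance theorem for the saddles of the unsmoothed objective by a purely first-order Frank–Wolfe method.

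Avoidance theorems for other methods are mainly of two kinds. The first assumes noise with a component in the unstable subspace (Pemantle, 1990; Brandière and Duflo, 1996; Bianchi et al., 2021). The second uses invariant manifolds and a random start (Lee et al., 2019; Muşat and Boumal, 2026). Qiu et al. (2026) go beyond the usual excitation hypothesis by a pathwise Lyapunov–Perron method. These approaches linearize the dynamics at the saddle, at least along an active manifold. The OPE update is discontinuous there, even within the active face.

There are also negative results. Projected gradient descent can converge to a strict saddle at which strict complementarity fails (Nouiehed et al., 2018). Bounded noise can fail for the subgradient method at a sharply repulsive point (Li and Hu, 2026). Fictitious play, which also uses steps $1/t$, can approach a mixed equilibrium of a coordination game along a cycle (Fudenberg and Kreps, 1993). In continuous time such convergence is exceptional (Swenson et al., 2018). Our example is a smooth, nondegenerate saddle that survives both the coin and perturbations of the model.

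We borrow three ideas. Multiplying the error by $t$ turns Frank–Wolfe into the herding recursion (Welling, 2009; Bach et al., 2012; Harks and Prochno, 2026), here with an indefinite form. The maximal-dimension argument in Theorem 7 adapts the accessibility proof of Krener (1974) to discontinuous vector fields. The projection to a torus in Theorem 9 is standard for piecewise translations (see Volk, 2017).

## 3 Saddle avoidance by OPE

### 3.1 MAP inference and the choice of a split

Fix $0<\alpha<1$ and $0<\epsilon<1/K$. OPE searches among mixtures $\theta\ge\epsilon$. We write them as $\theta=\epsilon\mathbf 1+(1-K\epsilon)x$ with $x\in\Delta_K$, and take derivatives with respect to $x$. The LDA objective is $f=g_1+g_2$, where

$$g_1=\sum_j d_j\log\sum_k\theta_k\beta_{kj},\qquad g_2=(\alpha-1)\sum_k\log\theta_k. \tag{1}$$

More generally, a *split* of $f$ is any pair $g_1,g_2$ of $C^2$ functions near $\Delta_K$ with sum $f$. Put $h=g_1-g_2$.

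Let $X_1,X_2,\dots$ be independent fair signs, where $+1$ selects $g_1$. Put $S_t=X_1+\dots+X_t$ and $\bar S_t=S_t/t$. From any $x_1\in\Delta_K$, OPE iterates

$$F_t=f+\bar S_t h,\qquad k_t\in\arg\max_k\partial_kF_t(x_t),\qquad x_{t+1}=x_t+\frac{e_{k_t}-x_t}{t}. \tag{2}$$

Thus $t\,x_{t+1}=\sum_{s\le t}e_{k_s}$. Ties may be broken by any rule that does not use future signs.

Let $x^*\in\Delta_K$ have support $I$, its set of *active* topics. Let $\mathcal T$ be the space of vectors supported on $I$ whose coordinates sum to zero, and let $Q$ be the restriction of $\nabla^2f(x^*)$ to $\mathcal T$. The point $x^*$ is *stationary* if every $k\in I$ maximizes $\partial_kf(x^*)$. It is *nondegenerate* if, in addition, no other index attains the maximum and $Q$ is nonsingular. A nondegenerate point is a strict local maximum when $Q$ is negative definite. Otherwise we call it a *saddle*.

**Lemma 1.** *If all stationary points are nondegenerate, then there are finitely many. For every split, $x_t$ converges almost surely to one of them.*

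*Proof.* A stationary point near a nondegenerate one has the same support, so the inverse function theorem shows that they coincide. Compactness gives finiteness.

The function $\Gamma(x)=\max_k\langle\nabla f(x),e_k-x\rangle$ is Lipschitz and nonnegative, and vanishes exactly at stationary points. Taylor's formula gives

$$f(x_{t+1})\ge f(x_t)+\Gamma(x_t)/t-C(1+|S_t|)/t^2 .$$

Since $\mathbb E|S_t|\le\sqrt t$, we get $\sum_t\Gamma(x_t)/t<\infty$ almost surely. If $\Gamma(x_t)\ge\eta$, then $\Gamma(x_s)\ge\eta/2$ for $t\le s\le(1+c\eta)t$, and these terms add at least a fixed amount to the series. Hence $\Gamma(x_t)\to0$. The limit set of $(x_t)$ is therefore finite. It is connected because the steps tend to zero. ∎

For LDA the hypothesis is generic. The following lemma is proved in Appendix A.

**Lemma 2.** *Suppose that $d\neq0$ omits some word of the vocabulary. For almost every $\beta$, every stationary point of the LDA objective is nondegenerate, and its active coordinates $x^*_k$ are linearly independent over $\mathbb Q$.*

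### 3.2 Convergence analysis

Fix a nondegenerate stationary point $x^*$ with $|I|\ge2$. For $k\in I$ and $u\in\mathcal T$, put

$$a_k=e_k-x^*,\qquad y_k(u)=Q[a_k,u],\qquad \Phi(u)=\tfrac12Q[u,u].$$

Define $v\in\mathcal T$ by $Q[v,u]=\langle\nabla h(x^*),u\rangle$ for all $u\in\mathcal T$. An index $k\in I$ that maximizes $y_k(u)$ is a *leader* at $u$. We have $\sum_kx_k^*y_k=0$, and the $y_k$ vanish together only at $0$. Hence

$$\max_{k\in I}y_k(u)\ge c\|u\|. \tag{3}$$

A *local chain* is a Markov chain on $\mathcal T$ of the form

$$u_{t+1}=u_t+a_{k_t}+X_{t+1}v,$$

where $k_t$ is a leader at $u_t$, drawn from a law that depends only on $u_t$, and $X_{t+1}$ is a fresh fair sign.

**Lemma 3.** *Almost surely on the event $\{x_t\to x^*\}$,*

$$x_t=x^*-\bar S_t\,(v+o(1))+O(t^{-1/2}).$$

*If this event has positive probability, then some local chain has an invariant probability measure with finite mean.*

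*Proof.* The implicit function theorem gives a $C^1$ curve $\gamma$ in $\mathcal T$ such that $\nabla(f+sh)(x^*+\gamma(s))$ is orthogonal to $\mathcal T$ for small $|s|$. It satisfies $\gamma(0)=0$ and $\gamma'(0)=-v$. Extend it to a $C^1$ curve on $[-1,1]$.

For $z$ with coordinate sum zero, define $\Pi z\in\mathcal T$ by $Q[\Pi z,u]=\nabla^2f(x^*)[z,u]$ for all $u\in\mathcal T$. Set

$$z_t=(t-1)\big(x_t-x^*-\gamma(\bar S_t)\big),\qquad u_t=\Pi z_t .$$

Then

$$z_{t+1}-z_t=e_{k_t}-x^*-\gamma(\bar S_t)-t\big(\gamma(\bar S_{t+1})-\gamma(\bar S_t)\big),\qquad \bar S_{t+1}-\bar S_t=\frac{X_{t+1}-\bar S_t}{t+1}.$$

So the increments of $u_t$ are uniformly bounded.

On the convergence event, $k_t\in I$ for large $t$. Thus $z_t-u_t$ is eventually constant, and $u_t=o(t)$. Expanding $\nabla F_t$ around $x^*+\gamma(\bar S_t)$ gives $(t-1)\langle\nabla F_t(x_t),a_k\rangle=y_k(u_t)+o(1+\|u_t\|)$ for $k\in I$. Therefore

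$$u_{t+1}=u_t+a_{k_t}+X_{t+1}v+o(1),\qquad y_{k_t}(u_t)\ge\max_ky_k(u_t)-o(1+\|u_t\|). \tag{4}$$

By (3), for large $t$,

$$\Phi(u_{t+1})-\Phi(u_t)\ge c\|u_t\|+X_{t+1}Q[v,u_t]-C. \tag{5}$$

Let $M_t=\sum_{s<t}(1+\|u_s\|)$. Since $u_1=0$ and the increments are bounded, telescoping gives $\|u_t\|^2\le CM_t$ on every sample path. Hence

$$\sum_s\frac{\|u_s\|^2}{M_{s+1}^2}\le C\sum_s\frac{M_{s+1}-M_s}{M_{s+1}^{3/2}}\le C .$$

The martingale $\sum_sX_{s+1}Q[v,u_s]/M_{s+1}$ is thus bounded in $L^2$. By Kronecker's lemma, $\sum_{s<t}X_{s+1}Q[v,u_s]=o(M_t)$ almost surely. Summing (5) now yields $\|u_t\|^2\ge cM_t-Ct$ for large $t$.

Take $C_1$ large. If $M_t\ge C_1t$ at a sufficiently late time, then $\|u_t\|\ge c\sqrt{M_t}\ge C_1$. So the inequality $M_t\ge C_1t$ persists, and $M_{t+1}\ge M_t+c\sqrt{M_t}$ from then on. This forces $\|u_t\|\ge ct$, contradicting $u_t=o(t)$. Hence $M_t=O(t)$ and $u_t=O(\sqrt t)$, which proves the first assertion.

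Almost surely, $T^{-1}\sum_{t\le T}X_{t+1}\psi(u_t,k_t)\to0$ for all $\psi$ in a countable dense family of continuous functions with compact support. Fix a convergent sample path with this property and the preceding ones. Since $M_t=O(t)$, the empirical laws of $(u_t,k_t,X_{t+1})$ have a weak limit point. Under it, $u$ has finite mean and $X$ is a fair sign independent of $(u,k)$. By (4), $k$ is a leader at $u$, and $u+a_k+Xv$ has the same law as $u$. The conditional law of $k$ given $u$ defines the required chain. ∎

The law of the iterated logarithm now gives the rate.

**Corollary 4.** *Almost surely on $\{x_t\to x^*\}$,*

$$\limsup_{t\to\infty}\sqrt{\frac{t}{2\log\log t}}\;\|x_t-x^*\|=\|v\|.$$

For the split (1), $\nabla h(x^*)$ agrees with $-2\nabla g_2(x^*)$ on $\mathcal T$. So $v\ne0$ unless all active proportions are equal. When $v\neq0$, the rate $O(1/t)$ stated by Than and Doan does not hold for the distance to the limit.

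### 3.3 The avoidance criterion

The criterion is

$$|\partial_ih(x^*)-\partial_jh(x^*)|>\big|\nabla^2f(x^*)[e_i-e_j,\;e_k-x^*]\big|\quad\text{for all }i,j,k\in I,\ i\ne j. \tag{D}$$

Suppose that a local chain has an invariant probability measure $\mu$ with finite mean. Let $\Omega$ be its support, and consider the closed cone

$$\mathcal R=\{z\in\mathcal T:\ \operatorname{dist}(Nz,\Omega)=o(N)\text{ as }N\to\infty\},$$

which contains $0$. We need two lemmas. The first shows that $\mathcal R$ is thin at a saddle. The second shows that, under (D), long runs of the coin cannot leave it.

**Lemma 5.** *For all $z,z'\in\mathcal R$ we have $\Phi(z-z')\le0$.*

*Proof.* By stationarity, the finite mean and the Borel–Cantelli lemma, $u_t=o(t)$ almost surely from $\mu$-almost every starting point. Such points are dense in $\Omega$. Choose two of them, $u_0=Nz+o(N)$ and $u_0'=Nz'+o(N)$, and run both chains with the same signs.

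Fix a small $\kappa>0$. For large $N$, with positive probability, $1+|S_t|\le\kappa(N+t)$ for all $t\ge0$. Fix such an outcome on which both chains are $o(t)$. Put $\bar u_t=u_t-S_tv$, so that $\bar u_{t+1}=\bar u_t+a_{k_t}$. By (3),

$$\Phi(\bar u_{t+1})-\Phi(\bar u_t)\ge c\|\bar u_t\|-C\kappa(N+t). \tag{6}$$

Here and below, the constants do not depend on $N$ or $\kappa$.

We claim that $\Phi(\bar u_t)<\kappa(N+t)^2$ for all $t$. If this fails at time $t$, then $\|\bar u_t\|\ge c\sqrt\kappa(N+t)$. For small $\kappa$ the right side of (6) is then at least $3\kappa(N+t)$, so the claim also fails at time $t+1$. By induction $\|\bar u_t\|$ grows linearly, a contradiction.

Summing (6) up to $T=\lceil N/\sqrt\kappa\rceil$ gives $\sum_{t<T}\|\bar u_t\|\le CN^2$. The same holds for the second chain. So at some time $t<T$,

$$\|u_t-u'_t\|\le\|\bar u_t\|+\|\bar u'_t\|\le C\sqrt\kappa\,N .$$

If $k$ leads at $u$ and $k'$ leads at $u'$, then $Q[a_k-a_{k'},u-u']\ge0$. Hence $\Phi(u_t-u_t')$ decreases by at most a constant per step. It follows that $\Phi(u_0-u_0')\le C\kappa N^2+CT$. Divide by $N^2$, let $N\to\infty$, and then let $\kappa\to0$. ∎

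Now assume (D). Let the *cell* $\mathcal C_k$ be the open convex cone on which $k$ is the only leader. For a sign $\sigma$, put $b_k=a_k+\sigma v$. Since $y_i(v)-y_j(v)=\partial_ih(x^*)-\partial_jh(x^*)$, condition (D) shows that the numbers $y_i(v)$ are distinct and that

$$\sigma y_i(v)>\sigma y_j(v)\quad\Longrightarrow\quad y_i(b_k)>y_j(b_k)\ \text{ for every }k\in I. \tag{7}$$

Define the *$\sigma$-path* from $z$ as follows. Among the leaders at $z$, take the index $k$ with the largest $\sigma y_k(v)$, and move with velocity $b_k$. By (7), the motion enters $\mathcal C_k$ at once. When it leaves $\mathcal C_k$, apply the rule again. At each such *break*, $\sigma y_k(v)$ strictly increases. So the path has at most $|I|$ legs.

**Lemma 6.** *Under (D), both paths from any point of $\mathcal R$ stay in $\mathcal R$.*

*Proof.* Every $u\in\Omega$ has a leader $k$ with $u+a_k\pm v\in\Omega$. Indeed, take $k$ such that $(u,k)$ lies in the support of the stationary law of $(u_t,k_t)$.

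Let $z\in\mathcal R$, and let $z+\tau b_k\in\mathcal C_k$ lie on the first leg of its $\sigma$-path. Start at a point $Nz+o(N)$ of $\Omega$, and make $\lfloor\tau N\rfloor$ steps inside $\Omega$, all with sign $\sigma$.

If $j$ is another leader at $z$, then $y_k-y_j$ starts at $o(N)$. By (7), it grows by at least a fixed amount at every step, whichever index is used. So it is positive after $o(N)$ steps and remains so. Each remaining index trails $k$ at both ends of the segment $[z,z+\tau b_k]$. It therefore trails $k$ at all points within $o(N)$ of $N$ times that segment.

Consequently, every step after the first $o(N)$ uses $k$, and we end at $N(z+\tau b_k)+o(N)$. Thus $z+\tau b_k\in\mathcal R$. Since $\mathcal R$ is closed, it also contains the first break, and we can repeat the argument. ∎

**Theorem 7 (Avoidance).** *Let $x^*$ be a nondegenerate saddle that satisfies (D). Then, for every initial point, $\Pr(x_t\to x^*)=0$.*

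*Proof.* Suppose not. Lemma 3 provides $\mu$, and hence $\mathcal R$.

*Step 1: a flat piece of maximal dimension.* A *patch* is a nonempty subset of some $\mathcal R\cap\mathcal C_k$ that is relatively open in its affine hull. Patches exist, since the paths from $0$ enter a cell and a single point qualifies. Let $p$ be the largest dimension of a patch.

If $U\subset\mathcal C_k$ is a patch, then by Lemma 6 so is $(U+(0,\infty)b_k)\cap\mathcal C_k$, for either sign. Maximality gives the following fact:

$$\text{the direction space of a $p$-dimensional patch in $\mathcal C_k$ contains $a_k$ and $v$.} \tag{8}$$

Fix a $p$-dimensional patch, with affine hull $E$ and direction space $E_0$. Put $I_0=\{k\in I:a_k\in E_0\}$. Lemma 5 gives $\Phi\le0$ on $E_0$. As $x^*$ is a saddle, $E_0\ne\mathcal T$, and so $I_0\ne I$. Let $\mathcal U$ be the union of all patches with affine hull $E$. By (8), the leader at every point of $\mathcal U$ belongs to $I_0$.

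*Step 2: crossing between cells.* We claim that, for either sign $\sigma$, every patch $U\subset\mathcal C_k$ with hull $E$ contains a point whose $\sigma$-path lies in $\mathcal U$ except at its breaks. We use downward induction on $\sigma y_k(v)$.

The first legs of the paths from $U$ fill a patch with hull $E$. If $\sigma y_k(v)$ is maximal, these legs never end and the claim holds.

Otherwise they all end, by (7). Since $v\in E_0$, each set $E\cap\{y_i=y_j\}$ with $i\ne j$ is a hyperplane of $E$, which we call a *wall*. By (7), no velocity $b_l$ is parallel to a wall. The exit time from $\mathcal C_k$ is a minimum of finitely many affine functions. After shrinking $U$, the exit points therefore form a relatively open subset $P$ of one wall $W$. Shrinking again, we may assume that $P$ is connected and meets no wall different from $W$. All points of $P$ then have the same leaders, and hence the same next index $j$.

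The second legs fill $(P+(0,\infty)b_j)\cap\mathcal C_j$. By Lemma 6 this is a patch, and its dimension is $p$. By (8), its direction space contains $v$ as well as the directions of $W$. So its hull is $E$. The induction hypothesis applies to it, and each of its points lies on a path from $U$. This proves the claim.

*Step 3: the contradiction.* Start in $\mathcal U$. At stage $n=1,2,\dots$, jump by at most $2^{-n}$ to a point supplied by Step 2 for the sign $(-1)^n$. Follow its path for a time in $[1,1+2^{-n}]$, stopping away from a break.

This gives a piecewise linear function $z(\tau)$ with values in $\mathcal R$. For almost every $\tau$, its leader $k(\tau)$ belongs to $I_0$. The jumps and the alternating multiples of $v$ have bounded partial sums, so

$$z(\tau)=\bar z(\tau)+O(1),\qquad \bar z(\tau)=\int_0^\tau a_{k(s)}\,ds .$$

For $j\in I\setminus I_0$, the $j$-th coordinate of $\bar z(\tau)$ equals $-x_j^*\tau$. By (3),

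$$\frac{d}{d\tau}\Phi(\bar z)=y_{k(\tau)}(\bar z)\ge c\|\bar z\|-C\ge c\,x^*_j\tau-C .$$

Hence $\Phi(z(\tau))=\Phi(\bar z(\tau))+O(\tau)$ is eventually positive. Since $0$ and $z(\tau)$ lie in $\mathcal R$, this contradicts Lemma 5. ∎

Condition (D) does not require the noise to have an unstable component. Suppose that $Q$ has an eigenvector with a negative eigenvalue and distinct active coordinates. If $v$ is a large multiple of it, then (D) holds. For quadratic $f$ and linear $h$, gradient ascent on $F_t$ along the face would preserve the stable line $x^*+\mathbb Rv$. OPE behaves differently because the random walk hands the lead to different vertices as it moves up and down.

### 3.4 A split that works at every saddle

Put

$$L_f=\max_{x\in\Delta_K}\ \max_{i,j,k}\ \big|\nabla^2f(x)[e_i-e_j,\,e_k-x]\big|,\qquad \ell(x)=\sum_{k=1}^Kk\,x_k .$$

For $L>L_f$, we call OPE with the split $g_{1,2}=(f\pm L\ell)/2$ *Tilted OPE*.

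> **Algorithm 1 (Tilted OPE).** Take any $x_1\in\Delta_K$ and set $S_0=0$. For $t=1,2,\dots$:
>
> 1. Set $S_t=S_{t-1}\pm1$ by a fair coin.
> 2. Choose $k_t$ maximizing $\partial_kf(x_t)+L\,k\,S_t/t$.
> 3. Set $x_{t+1}=x_t+(e_{k_t}-x_t)/t$.

**Corollary 8.** *If $f$ is $C^2$ and all its stationary points are nondegenerate, then Tilted OPE converges almost surely to a strict local maximum. For LDA, with a document as in Lemma 2, this holds for almost every topic matrix, and $L=(n_d+2)/\epsilon^2$ is admissible.*

*Proof.* We have $|\partial_ih-\partial_jh|=L|i-j|>L_f$, so (D) holds at every saddle. Apply Lemma 1 and Theorem 7.

For LDA, use Lemma 2. Since $\sum_k\theta_k\beta_{kj}\ge\epsilon\max_k\beta_{kj}$, each token contributes at most $\epsilon^{-2}$ to $L_f$. The prior contributes at most $2(1-\alpha)\epsilon^{-2}$. ∎

Each iteration still uses one gradient and one random bit.

## 4 The likelihood–prior split

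For the split (1), the right side of (D) can be of order $n_d$, while the left side involves only the prior. So (D) may fail. We now determine how many active topics are needed for this failure to matter.

### 4.1 At most three active topics

**Theorem 9.** *Let $x^*$ be a nondegenerate saddle with at most three active topics, whose active coordinates are linearly independent over $\mathbb Q$. Then $\Pr(x_t\to x^*)=0$ for every split.*

*Proof.* Suppose not. By Lemma 3 and ergodic decomposition, some local chain has an ergodic invariant law $\mu$ with finite mean.

If $Q$ is positive definite, the increments of $\Phi(u_t)$ are integrable and have positive mean, by (3). The ergodic theorem gives $\Phi(u_t)\to\infty$, contrary to stationarity. So $|I|=3$ and $Q$ is indefinite.

For $n\in\mathbb Z^I$, put $\hat\mu(n)=\int e^{2\pi i\langle n,u\rangle}d\mu(u)$. Invariance gives

$$\hat\mu(n)=e^{-2\pi i\langle n,x^*\rangle}\cos(2\pi\langle n,v\rangle)\,\hat\mu(n).$$

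If $n$ is not a constant vector, then $2\langle n,x^*\rangle\notin\mathbb Z$ by rational independence, so $\hat\mu(n)=0$. Thus $\mu$ projects to the uniform law on the torus $\mathcal T/(\mathcal T\cap\mathbb Z^K)$. In particular, $\mu$ has a density.

Call a starting point *good* if, almost surely, its chain meets no ties and its time averages converge to the mean of $\mu$. The good points have full $\mu$-measure, and hence positive Lebesgue measure. By Steinhaus's theorem, every sufficiently small $\omega\in\mathcal T$ is the difference $u_0'-u_0$ of two good points. Run their chains with the same signs. Then $u_t'-u_t=\omega+D$, where the integer vector $D$ starts at $0$ and changes by $e_{k'_t}-e_{k_t}$ at each step.

Any quadratic form on the plane $\mathcal T$ can be written as $Q[u,u]=\sum_{i=1}^3q_iu_i^2$. Label the topics so that $q_1\le q_2\le q_3$. Then $q_1<0<q_3$. Up to a common term, $y_i(u)=q_iu_i$. So the score of $i$ in the second chain exceeds that in the first by the *gain* $q_i(\omega_i+D_i)$. If $i$ has the smallest gain, then $k'_t=i$ forces $k_t=i$. If $i$ has the largest gain, then $k_t=i$ forces $k_t'=i$.

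*Case $q_2\le0$.* Choose a small $\omega$ with $q_1\omega_1=q_2\omega_2<q_3\omega_3$, which is possible since $Q$ is nonsingular. It is $Q$-orthogonal to $e_1-e_2$, on which $Q$ is negative. Hence $0<Q[\omega,\omega]=(q_3\omega_3-q_1\omega_1)\omega_3$, and so $\omega_3>0$.

The inequalities $D_1,D_2\le0$ are preserved. Indeed, if $D_1=0$, then $D=(0,-j,j)$ with $j\ge0$, and topic 1 has the smallest gain. The case $D_2=0$ is symmetric.

*Case $q_2>0$.* Let $\omega$ be a small positive multiple of $(0,-1,1)$. The inequalities $D_2\le0\le D_3$ are preserved. If $D=(-j,0,j)$ with $j\ge0$, topic 2 has the smallest gain. If $D=(j,-j,0)$ with $j\ge0$, topic 3 has the largest gain.

In both cases, the third coordinate of $u'_t-u_t$ is at least $\omega_3>0$ forever. This contradicts the equality of the limiting time averages. ∎

Together with Lemmas 1 and 2, this shows that the original OPE converges for almost every topic matrix. Almost surely, its limit is a strict local maximum or has at least four active topics.

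### 4.2 Four active topics

We use five topics, labeled $0,\dots,4$. Topics $0,\dots,3$ will be active, and $\mathcal T$ denotes the direction space of their face. We first build a linear model in which the rescaled error stays bounded, and then realize it in LDA.

In the model, a scalar $r$ follows a sawtooth. Topic 0 resets it, and topics 3, 2, 1 lower it at different speeds. A small bonus for the very slow topic 1 lengthens the cycle and dilutes topic 3. A bonus for topic 3 has a much weaker effect on topic 1. This asymmetry will stabilize two directions of positive curvature.

**The model.** For a small rational $\zeta>0$, put

$$(p_1,p_2,p_3)=\big(\tfrac14+\zeta,\ \tfrac13,\ \tfrac5{12}-\zeta\big),\qquad \bar s_k=4-1/p_k .$$

Then $0<\bar s_1<\bar s_2=1<\bar s_3$. Define

$$B=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad
J=\begin{pmatrix}\dfrac1{\bar s_1(\bar s_2-\bar s_1)}-\dfrac{p_1}{\bar s_1\bar s_2}&\dfrac{p_1}{\bar s_2\bar s_3}\\[3mm]-\dfrac{p_3}{\bar s_1\bar s_2}&\dfrac1{\bar s_3(\bar s_3-\bar s_2)}+\dfrac{p_3}{\bar s_2\bar s_3}\end{pmatrix}.$$

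The matrix $B$ is positive definite, and the signs of the entries of $J$ give $\det J>0$. As $\zeta\to0$,

$$\bar s_1\operatorname{tr}(BJ)\to\tfrac34-2\cdot\tfrac5{12}=-\tfrac1{12}.$$

Fix $\zeta$ so that this trace is negative. Both eigenvalues of $BJ$ then have negative real part.

Let $m$ be a large integer such that the $n_k=mp_k$ are integers. Assume that $\epsilon'=\epsilon/(1-5\epsilon)\le m^{-2}$. Put

$$x^*=\frac{(1,n_1,n_2,n_3,0)}{m+1},\qquad a_k=e_k-x^*,$$

$$\rho_k=\frac1{x_k^*+\epsilon'}-\sum_{l\le3}\frac{x_l^*}{x_l^*+\epsilon'}\quad(k\le3),\qquad r(u)=\sum_{k\le3}\rho_ku_k .$$

For $k=1,2,3$, the *speeds* $s_k=-\rho_k$ tend to $\bar s_k$ as $m\to\infty$, uniformly in $\epsilon$. Since $\sum_kx_k^*\rho_k=0$, we have $r(a_k)=\rho_k$ for $k\le3$, and $\rho_0=\sum_{k=1}^3n_ks_k$. The functions $r,u_1,u_3$ are coordinates on $\mathcal T$. The choice of $\rho$ ensures that the prior satisfies

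$$\langle\nabla g_2(x^*),u\rangle=-(1-\alpha)\,r(u)\qquad(u\in\mathcal T). \tag{9}$$

For $\delta>0$, put $\xi=(\xi_1,\xi_3)^T=\delta B(u_1,u_3)^T$ and $\xi_0=\xi_2=0$. Define the scores

$$Y_k(u)=\phi_k-\rho_k\,r(u)+\xi_k\qquad(k\le3).$$

For fixed $\xi$, these are lines in $r$ with increasing slopes. Choose the constants $\phi_k$ so that consecutive lines cross at

$$r_{01}=\frac{s_1}2-\frac{\xi_1}{\rho_0+s_1},\qquad
r_{12}=n_1s_1+\frac{s_2}2+\frac{\xi_1}{s_2-s_1},\qquad
r_{23}=n_1s_1+n_2s_2+\frac{s_3}2-\frac{\xi_3}{s_3-s_2}.$$

When these points are in increasing order, topics $0,1,2,3$ have the best score on the four successive intervals.

If $\xi$ is replaced by $0$, the greedy orbit $u\mapsto u+a_k$ from $u=0$ is periodic and has no ties. It uses topic 0 once, then topics 3, 2, 1 exactly $n_3,n_2,n_1$ times, and returns to $0$. We call it the *reference orbit*.

**Lemma 10.** *One can fix $m$ so that, whenever $\epsilon'\le m^{-2}$, there are $\eta,R>0$ with the following property. Let $0<\delta\le\eta$. Suppose that $u_0,\dots,u_T\in\mathcal T$ and indices $k_t\le3$ satisfy $\|u_0\|\le\eta$ and, for all $t<T$,*

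$$Y_{k_t}(u_t)\ge\max_kY_k(u_t)-\eta,\qquad \|u_{t+1}-u_t-a_{k_t}\|\le\eta .$$

*Then $\|u_T\|\le R/\delta$.*

*Proof.* Extend the sequence by exact greedy steps, so that it is infinite. By Lyapunov's theorem there are a Euclidean norm $|\cdot|_*$ and $c_*>0$ such that $|(\mathrm{Id}+\delta BJ)\xi|_*\le(1-c_*\delta)|\xi|_*$ for small $\delta$. We will choose a radius $R_0$ depending only on $\zeta$, then $m$ large, and finally $\eta$ small.

Call $t$ a *restart* if $k_t=0$, $|r(u_t)|\le1$ and $|\xi(u_t)|_*\le R_0$. Time $0$ is a restart. At a restart, $r_{01}<r_{12}<r_{23}<\rho_0$, with gaps of order $m$.

During the next $2m$ steps, the motion of the crossing points and the accumulated errors tend to zero with $\eta$. So does the width of the zones around the crossing points in which the adjacent topic may be chosen. Thus $r$ jumps to $\rho_0+O(1)$. It then descends using topics 3, 2, 1, respectively

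$$N_3=\frac{\rho_0-r_{23}}{s_3}+O(1),\qquad N_2=\frac{r_{23}-r_{12}}{s_2}+O(1),\qquad N_1=\frac{r_{12}}{s_1}+O(1)$$

times. Topic 0 is then chosen again. At that moment $|r|\le1$, because $s_1<1$ and $r_{01}=s_1/2+O(R_0/m)$. All $O(1)$ terms are bounded in terms of $\zeta$ alone.

With $\xi$ evaluated at the restart, we obtain

$$N_1=n_1+\frac{\xi_1}{s_1(s_2-s_1)}+O(1),\qquad N_3=n_3+\frac{\xi_3}{s_3(s_3-s_2)}+O(1).$$

The length of the cycle is

$$N=m+1+\frac{\xi_1}{s_1s_2}-\frac{\xi_3}{s_2s_3}+O(1)<2m .$$

Over the cycle, the $k$-th coordinate of $u$ changes by $N_k-x_k^*N+O(1)$. For large $m$, replacing $s_k$ and $x_k^*$ by their limits in the coefficients of $\xi$ costs at most $1$. So $(u_1,u_3)^T$ changes by $J\xi+O(1)$. The new value $\xi'$ therefore satisfies

$$|\xi'|_*\le(1-c_*\delta)R_0+C_\zeta\delta ,$$

where $C_\zeta$ depends only on $\zeta$. With $R_0=C_\zeta/c_*$, the cycle ends at another restart.

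Hence $r$ and $\xi$ remain bounded, uniformly in $\delta$. Since $(u_1,u_3)^T=\delta^{-1}B^{-1}\xi$, the lemma follows. ∎

**Theorem 11 (Trapping).** *There is $\epsilon_0>0$ such that the following holds for all $0<\epsilon<\epsilon_0$ and $0<\alpha<1$. There are a document on a vocabulary of ten words and a nonempty open set of $5\times10$ topic matrices for which:*

1. *The LDA objective has a nondegenerate saddle $\hat x$ with active topics $0,1,2,3$. Its Hessian on that face has two positive eigenvalues.*
2. *OPE with the split (1) converges to $\hat x$ with probability at least $1/5$, from every initial point whose unique largest coordinate is that of topic 4.*

*Proof.* Take $m$ from Lemma 10, and take $\epsilon_0$ so small that $\epsilon'\le m^{-2}$. Let $\Lambda$ be a large parameter. Constants in $O(\cdot)$ below do not depend on $\Lambda$ or $t$.

*Step 1: the signs.* Let $\mathcal A$ be the event that $X_1=-1$, $X_2=1$, and $|S_t|\le At^{3/5}$ for all $t$. For a large absolute constant $A$, we have $\Pr(\mathcal A)\ge1/5$. On $\mathcal A$ and for $t\ge2$, the function $F_t$ is a positive multiple of $G_{\lambda_t}$, where

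$$G_\lambda=g_1+\lambda g_2,\qquad \lambda_t=\frac{t-S_t}{t+S_t}.$$

Moreover, $|\lambda_t-1|\le A't^{-2/5}$ and $|\lambda_{t+1}-\lambda_t|\le A'/t$ for an absolute constant $A'$. We will prove convergence on all of $\mathcal A$.

*Step 2: the instance.* The form $\nabla^2g_2(x^*)$ is positive definite. Fix $\kappa>0$ so small that it strictly dominates $\kappa(u_1,u_3)B(u_1,u_3)^T$ on $\mathcal T$, and put $\delta=\kappa/\Lambda$. Define a symmetric form $H$ on $\mathcal T\oplus\mathbb Ra_4$ by

$$H[u,u]=-\Lambda r(u)^2+\kappa(u_1,u_3)B(u_1,u_3)^T,\qquad H[a_4,u]=\Lambda\sum_{k\le3}\phi_ku_k,\qquad H[a_4,a_4]=-M,$$

for $u\in\mathcal T$. Take $M$ so large that $H-\nabla^2g_2(x^*)$ is negative definite. By construction,

$$H[u+a_4,\ e_i-e_j]=\Lambda\big(Y_i(u)-Y_j(u)\big)\qquad(i,j\le3). \tag{10}$$

Let $\tilde g$ be a concave quadratic on $\Delta_5$ with Hessian $H-\nabla^2g_2(x^*)$ and with gradient $-\nabla g_2(x^*)-M'e_4$ at $x^*$. Take $M'$ so large that

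$$\langle\nabla(\tilde g+\lambda g_2)(x),\,e_4-e_k\rangle\le-1\qquad(x\in\Delta_5,\ k\le3,\ 0\le\lambda\le1+A'). \tag{11}$$

On the simplex we can write $\tilde g=\langle w_0,\theta\rangle-\sum_{j=1}^4\langle w_j,\theta\rangle^2$. Let nine columns of $\beta$ be

$$\tfrac1{20}(\mathbf 1+w_0/n),\qquad \tfrac1{20}(\mathbf 1\pm w_j/\sqrt n)\quad(j=1,\dots,4),$$

and let each of these words occur $n$ times. A tenth word, absent from the document, completes the row sums. For large $n$ this is a topic matrix, and

$$g_1=\text{const}+n\log\Big(1+\frac{\langle w_0,\theta\rangle}{n}\Big)+\sum_{j=1}^4n\log\Big(1-\frac{\langle w_j,\theta\rangle^2}{n}\Big).$$

Up to the constant, this tends to $\tilde g$ in $C^2$. Fix $n$ so large that the first and second derivatives of $g_1-\tilde g$ along $\Delta_5$ have norm less than $\Lambda^{-2}$. The topic matrices with this property form a nonempty open set. Take any of them.

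*Step 3: the saddle.* For $x\in\Delta_5$ and $0\le\lambda\le1+A'$,

$$\nabla^2G_\lambda(x)=H+O\big(\|x-x^*\|+|\lambda-1|+\Lambda^{-2}\big),\qquad
\nabla G_\lambda(x^*)|_{\mathcal T}=O\big(|\lambda-1|+\Lambda^{-2}\big). \tag{12}$$

In the coordinates $(r,u_1,u_3)$, the restriction of $H$ to $\mathcal T$ is $\operatorname{diag}(-\Lambda,\kappa B)$. Its inverse is bounded uniformly in $\Lambda$, and sends the functional $r$ to a vector of size $O(1/\Lambda)$.

By (12) and the implicit function theorem, $G_\lambda$ has a critical point $x^*+\gamma(\lambda)$ on the face, for $\lambda$ in a neighborhood of $1$ that does not depend on $\Lambda$. It satisfies $\gamma(1)=O(\Lambda^{-2})$. Differentiating in $\lambda$ and using (9) gives $\|\gamma'\|\le C(\Lambda^{-1}+\|\gamma\|)$. By Gronwall's inequality,

$$\gamma=O(1/\Lambda),\qquad \gamma'=O(1/\Lambda). \tag{13}$$

Put $\hat x=x^*+\gamma(1)$. Assertion 1 follows from (11) and (12).

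*Step 4: entering the trap.* On $\mathcal A$ we have $F_1=2g_2$. So the first step selects the largest coordinate of the initial point, which is topic 4. By (11), that topic is never selected again. With $z_t=\sum_{s=2}^ta_{k_s}\in\mathcal T$, we have $x_{t+1}=x^*+(z_t+a_4)/t$. The index $k_{t+1}$ is determined by the differences

$$D_{ij}(t)=\frac t\Lambda\,\big\langle\nabla G_{\lambda_{t+1}}(x_{t+1}),\,e_i-e_j\big\rangle\qquad(i,j\le3).$$

Expanding around $x^*$ and using (10) and (12) gives

$$D_{ij}(t)=Y_i(z_t)-Y_j(z_t)+O\Big(\frac{t^{3/5}+t\Lambda^{-2}+\|z_t\|}{\Lambda}\Big).$$

If $t\le2\Lambda^{3/2}$ and $z_t$ lies on the reference orbit, the error is $O(\Lambda^{-1/10})$, and $\xi(z_t)=O(1/\Lambda)$. The reference orbit is finite and has no ties. By induction from $z_1=0$, the sequence $z_t$ follows it throughout this period. So $z_{t_0}=0$ for some $t_0\in[\Lambda^{3/2},2\Lambda^{3/2}]$.

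*Step 5: staying in the trap.* For $t\ge t_0$, put $u_t=z_t-t\gamma(\lambda_{t+1})$, so that

$$x_{t+1}=x^*+\gamma(\lambda_{t+1})+(u_t+a_4)/t. \tag{14}$$

By (13), the bound on $\gamma(1)$, and Step 1,

$$u_{t_0}=O(\Lambda^{-1/10}),\qquad u_{t+1}-u_t-a_{k_{t+1}}=O(1/\Lambda).$$

Suppose that $\|u_t\|\le R/\delta=O(\Lambda)$. By (12), the Hessian of $G_{\lambda_{t+1}}$ is then $H+O(\Lambda^{-1/2})$ on the segment from $x^*+\gamma(\lambda_{t+1})$ to $x_{t+1}$. Expanding along this segment gives

$$D_{ij}(t)=Y_i(u_t)-Y_j(u_t)+O(\Lambda^{-1/2}).$$

For large $\Lambda$, all these errors and $\delta$ are below $\eta$. Apply Lemma 10 inductively, with $k_{t+1}$ as the index chosen at $u_t$. It gives $\|u_t\|\le R/\delta$ for every $t\ge t_0$. By (14), $x_t\to\hat x$. ∎

The document in Theorem 11 omits a word. So Tilted OPE converges almost surely to a strict local maximum on almost all of these same instances.

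## 5 Conclusion

The decomposition of the objective decides whether the coin of OPE excludes saddle points. The table summarizes the results for LDA.

| Split | Saddles with at most three active topics | Saddles with four or more |
|---|---|---|
| Likelihood and prior | Avoided for almost every $\beta$ | Can be the limit on an open set of $\beta$ |
| $(f\pm L\ell)/2$ with $L>L_f$ | Avoided for almost every $\beta$ | Avoided for almost every $\beta$ |

The results are asymptotic and concern nondegenerate stationary points. We give no bound on escape times. The explicit $L$ in Corollary 8 is conservative, and by Corollary 4 the asymptotic error at a limit with two or more active topics is proportional to it. The trap uses a very long document, and we do not claim that such traps are common in real corpora. Two questions remain open: how small a tilt suffices on typical documents, and whether the original OPE can be trapped on an open set when $K$ itself is four.

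## Appendix A. Generic topic matrices

*Proof of Lemma 2.* Choose a word $j$ with $d_j>0$. At a given $\theta$, vary column $j$ of $\beta$ in a direction $w\perp\theta$, and restore the row sums in the column of an absent word. The derivative of $\nabla f$ under this variation is a positive multiple of $w$. Since $\mathbf 1\notin\theta^\perp$, the map $\beta\mapsto\nabla f(x)\bmod\mathbf 1$ is a submersion for every $x$.

We use the parametric transversality theorem (Guillemin and Pollack, 1974, Chapter 2). It states that if $0$ is a regular value of a smooth map $\Psi(\beta,x)$, then $0$ is a regular value of $\Psi(\beta,\cdot)$ for almost every $\beta$. Fix a support $I$ and an index $i\in I$, and apply the theorem in three ways.

1. Take the $|I|-1$ equations $\partial_kf=\partial_if$, $k\in I\setminus\{i\}$, on the open face with support $I$. Their solutions are regular, so $Q$ is nonsingular at each of them.
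2. Add the equation $\partial_lf=\partial_if$ for some $l\notin I$. There are now more equations than dimensions, so there is no solution.
3. Restrict the equations of item 1 to the part of the face on which $\langle n,x\rangle=0$, for a nonzero $n\in\mathbb Z^I$. This part is empty or has dimension $|I|-2$, so again there is no solution.

Each conclusion holds for almost every $\beta$, and there are countably many cases. ∎
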